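# Gradient Dominance in the Linear Quadratic Regulator: A Short Proof for Continuous-Time and Discrete-Time Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Watanabe and Zheng recently showed that the Linear Quadratic Regulator (LQR) satisfies a gradient dominance inequality whose constant has the same form in continuous and discrete time. Their proof passes through a convex reformulation and nonsmooth calculus. We give a short, direct proof of their theorem with the same constant. Expanding the Lyapunov equation of one gain around another gives a lower bound on the cost that is exact when the two gains coincide. This bound identifies the gradient, and applying it twice proves the theorem. The argument needs no convex program, value matrix, or explicit gradient formula. It also yields a strictly larger constant, which is attained by the scalar integrator.

## 1 Introduction

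The Linear Quadratic Regulator (LQR) is the standard test case for policy gradient methods in control. Its cost $J(K)$ is a nonconvex function on the set $\mathcal K$ of stabilizing feedback gains. Gradient descent nevertheless converges linearly under suitable assumptions, and the main reason is *gradient dominance*, or the *Polyak–Łojasiewicz inequality*:

$$\mu\,\bigl(J(K)-J^\star\bigr)\le \|\nabla J(K)\|_F^2 .$$

Watanabe and Zheng [1] established this inequality for continuous-time and discrete-time systems at once, with $\mu=ra^3/b^2$, where

$$r=\lambda_{\min}(R),\qquad a=\lambda_{\min}(X_K),\qquad b=\lambda_{\max}(X^\star). \tag{1}$$

Here $R$ is the input weight, and $X_K$ and $X^\star$ are the accumulated state covariances under $K$ and under the optimal gain.

Earlier proofs of gradient dominance follow two main routes. The first uses the value matrix $P_K$, which solves a second, dual Lyapunov equation. One derives formulas for the gradient and for cost differences in terms of $P_K$, and then compares them. This route is due to Fazel et al. [2]. It was developed further in discrete time [3] and continuous time [4, 5], and it underlies the recent star identity of Shakeri et al. [6]. The constants of [2, 3] grow at most quadratically in $a$, so those results do not imply the theorem of [1] (see Example 2).

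The second route makes the problem convex by a change of variables and transfers first-order inequalities back to $J$ [7, 8, 9]. The proof in [1], which is the only one we know for the constant $ra^3/b^2$, takes this route. To cover discrete time, it relaxes the Lyapunov equation to an inequality and works with subgradients of the resulting nonsmooth functions.

**Our contributions.** We prove the theorem of [1] at full strength using only the Lyapunov equation that defines $X_K$. The proof rests on one inequality between the costs of two gains (Lemma 1). As a statement, this inequality is a weakened form of the known cost-difference identity [2, Lemma 6]. The simplification is that *its linear term never has to be computed*. The existence of that term follows from linearity. Its relation to $\nabla J$ follows because the inequality is tight when the gains coincide. This removes the convex program from the second route, and the value matrix and the separate gradient calculation from the first. Table 1 compares the arguments, and Remark 1 lists what we borrow.

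As a by-product, we obtain a constant that is strictly larger than both $ra^3/b^2$ and $ra^2/b$ (Proposition 1).

| Proof | Time model | Constant | Main tools besides the equation for $X_K$ |
|---|---|---|---|
| Fazel et al. [2] | Discrete | $ra^2/b$ | Value matrix, gradient formula, cost-difference lemma, completion of squares |
| Watanabe and Zheng [1] | Both | $ra^3/b^2$ | Equivalent convex program, Schur complements, partial minimization, Fréchet subgradients under a change of variables |
| Section 4 | Both | $ra^3/b^2$ | Vanishing of the gradient at an interior minimum |

*Table 1: Proofs of gradient dominance with a gain-dependent constant.*

**Notation and paper organization.** We write $\mathbb S^n$ for the real symmetric $n\times n$ matrices, $\succeq$ for the semidefinite order, and $\langle U,V\rangle=\operatorname{Tr}(U^{\mathsf T}V)$ for the inner product with norm $\|\cdot\|_F$. The labels CT and DT mean continuous time and discrete time. Section 2 sets up the problem, Section 3 states the results, and Section 4 contains the whole proof of the main theorem. Section 5 concludes, and Appendix A proves the sharper bound.

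## 2 Problem formulation

### 2.1 The LQR cost in continuous and discrete time

Let $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$. We consider the system $\dot x=Ax+Bu$ in CT, or $x_{t+1}=Ax_t+Bu_t$ in DT, with a random initial state satisfying $\mathbb E[x_0x_0^{\mathsf T}]=W\succeq0$. Fix weights $Q\succeq0$ and $R\succ0$. For a feedback law $u=Kx$, put

$$A_K=A+BK,\qquad Q_K=Q+K^{\mathsf T}RK\succeq0 .$$

Let $\mathcal K$ be the open set of gains for which $A_K$ is Hurwitz (CT) or Schur stable (DT). For $K\in\mathcal K$, the cost $J(K)$ is the expected integral (CT) or sum (DT) of $x^{\mathsf T}Qx+u^{\mathsf T}Ru$ over $t\ge0$.

For $K\in\mathcal K$, define two linear operators on $\mathbb S^n$:

$$
\begin{aligned}
\mathcal L_K(X)&=A_KX+XA_K^{\mathsf T}, &\quad \mathcal T_K(S)&=\int_0^\infty e^{A_Kt}Se^{A_K^{\mathsf T}t}\,dt &&\text{(CT)},\\
\mathcal L_K(X)&=A_KXA_K^{\mathsf T}-X, &\quad \mathcal T_K(S)&=\sum_{t=0}^\infty A_K^tS(A_K^{\mathsf T})^t &&\text{(DT)}.
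\end{aligned}
$$

Integrating a derivative (CT) or telescoping (DT) gives $\mathcal L_K(\mathcal T_K(S))=-S$. Since $\mathbb S^n$ is finite-dimensional, $\mathcal T_K=-\mathcal L_K^{-1}$. Thus

$$\mathcal L_K(X)+S=0\quad\Longleftrightarrow\quad X=\mathcal T_K(S). \tag{2}$$

It is clear from the definition that $\mathcal T_K$ preserves positive semidefiniteness. The accumulated state covariance is $X_K=\mathcal T_K(W)\succeq0$, so

$$\mathcal L_K(X_K)+W=0,\qquad J(K)=\langle Q_K,X_K\rangle. \tag{3}$$

By Cramer's rule, $X_K$ and $J(K)$ are smooth functions of $K\in\mathcal K$.

### 2.2 LQR policy optimization

We study the problem $J^\star=\min_{K\in\mathcal K}J(K)$ under the assumptions of [1].

**Assumption 1.** The matrices $Q\succeq0$ and $W\succeq0$ are nonzero, $R\succ0$, $(A,B)$ is stabilizable, and $(Q^{1/2},A)$ is detectable.

**Assumption 2.** $X_K\succ0$ for every $K\in\mathcal K$.

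It is classical that, under Assumption 1, $J$ attains its minimum at some $K^\star\in\mathcal K$; see [10, Ch. 14] for CT and [11, Ch. 6] for DT. We write $X^\star=X_{K^\star}$. This existence statement, which is needed to state the theorem, is the only result we take from LQR theory.

The version of Assumption 2 in [1] also requires the converse, namely that a gain with a positive definite Lyapunov solution is stabilizing. We do not need that direction.

## 3 Unified gradient dominance

### 3.1 Gradient dominance in both time models

The following is the main theorem of [1].

**Theorem 1 (Watanabe and Zheng [1, Theorem 3]).** *Let Assumptions 1 and 2 hold, in either continuous or discrete time. Then every $K\in\mathcal K$ satisfies*

$$\mu_K\bigl(J(K)-J^\star\bigr)\le\|\nabla J(K)\|_F^2,\qquad \mu_K=\frac{\lambda_{\min}(R)\,\lambda_{\min}(X_K)^3}{\lambda_{\max}(X^\star)^2}>0. \tag{4}$$

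We prove it in Section 4. The uniform versions follow as in [1].

**Corollary 1 (Uniform constants).** *Under Assumptions 1 and 2, gradient dominance holds with a single positive constant on each compact subset of $\mathcal K$. In discrete time, under Assumption 1 and $W\succ0$, it holds on all of $\mathcal K$ with constant $\lambda_{\min}(R)\lambda_{\min}(W)^3/\lambda_{\max}(X^\star)^2$.*

*Proof.* The function $K\mapsto\mu_K$ is positive and continuous, which gives the first claim. In DT, the series for $X_K$ shows that $X_K\succeq W$. This gives both Assumption 2 and the stated constant. $\square$

### 3.2 A sharper constant and examples

The proof of Theorem 1 discards one nonnegative term. Keeping it gives the following bound, proved in Appendix A.

**Proposition 1.** *With $r,a,b$ as in (1) and $\theta=\max\{1,a/b\}$, Theorem 1 remains true when $\mu_K$ is replaced by*

$$\hat\mu_K=\frac{ra^2}{b}\left(\theta+2+\frac1\theta\right).$$

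Note that $\hat\mu_K>\mu_K$ and $\hat\mu_K\ge4ra^2/b$.

**Example 1 (Tightness).** In CT, take $A=0$ and $B=Q=R=W=1$. For $K=-s$ with $s>0$, we have $X_K=1/(2s)$ and $J(K)=(1+s^2)/(2s)$. Hence $K^\star=-1$, $X^\star=1/2$, and

$$|J'(K)|^2=\frac{(1+s)^2}{2s^3}\bigl(J(K)-J^\star\bigr).$$

For $s\le1$, the coefficient equals $\hat\mu_K$, so Proposition 1 holds with equality. Moreover, $\mu_K=1/(2s^3)$. Letting $s\to0$ shows that $\mu_K$ cannot be multiplied by any universal factor larger than one. $\square$

**Example 2 (Cubic versus quadratic growth).** In DT, the same data give $\mathcal K=(-1,1)$, $K^\star=0$, $r=b=1$, and $a=1/(1-K^2)$. As $|K|\to1$, the constant $\mu_K=a^3$ exceeds every fixed multiple of $a^2$. Theorem 1 is therefore not a consequence of the bounds in [2, Lemma 3] and [3, Lemma 3.12]. $\square$

## 4 A direct proof based on the Lyapunov equation

We first deduce Theorem 1 from one key inequality, and then prove that inequality.

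### 4.1 Proof of Theorem 1 via one key inequality

**Lemma 1.** *For each $K\in\mathcal K$ there is a matrix $G_K\in\mathbb R^{m\times n}$ such that $\nabla J(K)=G_KX_K$ and*

$$J(L)\ge J(K)+\langle G_K,(L-K)X_L\rangle+\langle R,(L-K)X_L(L-K)^{\mathsf T}\rangle\qquad\forall L\in\mathcal K. \tag{5}$$

**Proof of Theorem 1.** Let $D=K-K^\star$ and $g=J(K)-J^\star$, with $r,a,b$ as in (1). We may assume $g>0$. Since $G_{K^\star}X^\star=\nabla J(K^\star)=0$ and $X^\star\succ0$, we have $G_{K^\star}=0$. Applying (5) to the pair $(K^\star,K)$ gives

$$g\ge\langle R,DX_KD^{\mathsf T}\rangle\ge ra\,\|D\|_F^2. \tag{6}$$

Applying (5) to the pair $(K,K^\star)$, dropping its last term, and using Cauchy–Schwarz gives

$$g\le\langle\nabla J(K)X_K^{-1},DX^\star\rangle\le\frac ba\,\|\nabla J(K)\|_F\,\|D\|_F. \tag{7}$$

Squaring (7) and inserting (6), we obtain $g^2\le\dfrac{b^2}{ra^3}\|\nabla J(K)\|_F^2\,g$. Dividing by $g$ proves (4). $\square$

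### 4.2 Proof of Lemma 1

Fix $K\in\mathcal K$. For $L\in\mathcal K$, put $\Delta=L-K$ and $Y=\Delta X_L$. Substituting $A_L=A_K+B\Delta$ into $\mathcal L_L(X_L)+W=0$ gives

$$\mathcal L_K(X_L)+W+M(Y)+N=0,$$

where

$$
\begin{aligned}
M(Y)&=BY+Y^{\mathsf T}B^{\mathsf T}, &\quad N&=0 &&\text{(CT)},\\
M(Y)&=BYA_K^{\mathsf T}+A_KY^{\mathsf T}B^{\mathsf T}, &\quad N&=B\Delta X_L\Delta^{\mathsf T}B^{\mathsf T} &&\text{(DT)}.
\end{aligned}
$$

In both cases, $M$ is a linear map that does not depend on $L$, and $N\succeq0$. By (2),

$$X_L=\mathcal T_K\bigl(W+M(Y)+N\bigr)\succeq X_K+\mathcal T_K(M(Y)).$$

Now expand the cost in (3) and use $Q_K\succeq0$:

$$
\begin{aligned}
J(L)&=\langle Q_K,X_L\rangle+2\langle RK,Y\rangle+\langle R,\Delta X_L\Delta^{\mathsf T}\rangle\\
&\ge J(K)+\Bigl[\langle Q_K,\mathcal T_K(M(Y))\rangle+2\langle RK,Y\rangle\Bigr]+\langle R,\Delta X_L\Delta^{\mathsf T}\rangle .
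\end{aligned}
$$

The bracket defines a linear functional of $Y\in\mathbb R^{m\times n}$ that does not depend on $L$. It therefore equals $\langle G_K,Y\rangle$ for some matrix $G_K$, which proves (5).

By (5), the smooth function $L\mapsto J(L)-\langle G_K,(L-K)X_L\rangle$ attains its minimum over the open set $\mathcal K$ at $L=K$. Its gradient there is $\nabla J(K)-G_KX_K$, because the derivative of $X_L$ is multiplied by $L-K=0$. Hence $\nabla J(K)=G_KX_K$. $\square$

**Remark 1 (Relation to earlier arguments).** The proof reuses three known ideas.

- The bounds (6) and (7), and the way they are combined, are those of [1, Section 4.1]. They follow the familiar argument that convexity and quadratic growth imply gradient dominance [12]. In [1] the two bounds have separate proofs, and (6) is also noted to follow from classical completion of squares. Here they are two instances of (5).
- The substitution $Y=\Delta X_L$ is a shifted form of the classical change of variables $Y=KX$ [13]. In [1] it is centered at $K^\star$ and combined with the monotonicity of $\mathcal T_K$ to build a convex program. We center it at an arbitrary gain and use it only to collect the linear terms.
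- If one retains $N$ and introduces the value matrix $P_K=\mathcal T_K^*(Q_K)$ through the adjoint of $\mathcal T_K$, then $G_K$ becomes explicit. In DT this recovers the gradient formula and the cost-difference identity of [2, Lemmas 1 and 6]. Having computed the gradient, Fazel et al. observe that their linear term agrees with it to first order. We use this agreement in the opposite direction, to identify the gradient without computing it.

## 5 Conclusion

The unified gradient dominance theorem of Watanabe and Zheng follows from one lower bound on the LQR cost, applied once at the current gain and once at the optimal gain. The bound comes from the linearity and positivity of the Lyapunov solution operator. The extra term that arises in discrete time is positive semidefinite and can be discarded, which is why one constant serves both time models.

## Appendix A: Proof of Proposition 1

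We keep the notation of Section 4.1. The claim is trivial for $K=K^\star$, so let $K\ne K^\star$ and put $q=\langle R,DX^\star D^{\mathsf T}\rangle>0$. Since $X_K\succeq aI\succeq(a/b)X^\star$, the first inequality in (6) shows that $\tau:=g/q\ge a/b$.

Next, $(X^\star)^2\preceq bX^\star$ gives $\|DX^\star\|_F^2\le bq/r$. Applying (5) to the pair $(K,K^\star)$ and keeping its last term, we get

$$g+q\le\langle\nabla J(K)X_K^{-1},DX^\star\rangle\le\frac1a\,\|\nabla J(K)\|_F\sqrt{\frac{bq}{r}} .$$

Therefore

$$\|\nabla J(K)\|_F^2\ge\frac{ra^2}{b}\cdot\frac{(g+q)^2}{q}=\frac{ra^2}{b}\left(\tau+2+\frac1\tau\right)g .$$

On the interval $\tau\ge a/b$, the function $\tau+2+1/\tau$ is smallest at $\tau=\max\{1,a/b\}=\theta$. This proves the proposition. $\square$
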